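# Rescaling Accelerates Compressed Gradient Tracking: Sharp Condition-Number Exponents 1/2, 5/8 and 7/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed gradient tracking algorithm (C-GT) of Liao, Li, Huang and Pu accepts biased and unbiased compressors without rescaling them, and its authors observe that rescaling may hurt. We ask what rescaling and bias cost in the worst case. For condition number $\kappa$, compression parameter $\delta$ and a fixed symmetric mixing matrix, we show that C-GT needs $O(\kappa+\kappa^{\beta}/\delta)$ iterations per digit of accuracy. The exponent is $\beta=1/2$ for a rescaled unbiased compressor, $\beta=5/8$ for the same compressor unscaled, and $\beta=7/8$ for an arbitrary contractive compressor. Two-agent quadratic examples show that all three bounds are tight. Thus rescaling an unbiased compressor helps, by a polynomial factor. Moreover, since $\beta<1$, even Top-$k$ compression makes the total communication of C-GT sublinear in $\kappa$, without Nesterov momentum, local steps or inner loops.

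## I. Introduction

We consider $n$ agents that communicate over an undirected network in order to solve

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is smooth, strongly convex and known only to agent $i$. Gradient tracking solves (1) at a linear rate [2], [3], and its uncompressed behavior is well understood [4], [5]. C-GT [1] combines it with the difference compression of [6], [7].

A distinctive feature of [1] is its compressor class: only a rescaled version of the compressor has to be contractive. The algorithm can therefore be run with either version. For an unbiased compressor the two runs use the same encoding and the same update of the reference points, and they differ in one scalar of the decoder. Remark 5 of [1] warns that the rescaled version may perform worse. The analysis there gives order $\kappa^4$ iterations for both, so it does not decide the matter. We ask: *after the step-sizes are tuned, how does the complexity of C-GT depend on rescaling and on bias?*

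Related decentralized methods have better guarantees. Per digit of accuracy, LEAD [8] needs $O((1+\omega)(\kappa+\kappa_g)+\omega\kappa\kappa_g)$ iterations for unbiased compressors of relative variance $\omega=1/\delta-1$, where $\kappa_g$ is the graph condition number; see also [9]. BEER [10] needs $O(\kappa/(\delta s^3))$ iterations for contractive compressors, where $s$ is the spectral gap. On a fixed network these bounds all contain the product $\kappa/\delta$, which cancels the saving per message. Tight analyses of error feedback with a server are given in [11].

Communication sublinear in $\kappa$ has been obtained in two ways. ProxSkip [12] and its compressed descendants [13] reach $\sqrt\kappa$ through randomized local training, and their analyses rely on unbiasedness. Server-based methods with Nesterov momentum handle contractive compressors [14], [15], and reach $\sqrt\kappa/\delta$ up to logarithms by compressing each message repeatedly [14]. A lower bound of order $(1+\omega)\sqrt\kappa$ for the server model appears in [16]. Also with a server, EF-BV [17] interpolates between rescaled and unscaled decoding. We know of no earlier $o(\kappa/\delta)$ guarantee for a momentum-free method under all contractive compressors.

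Our contributions are as follows.

- We prove upper bounds with exponents $1/2$, $5/8$ and $7/8$ for the unmodified C-GT iteration. They hold for all smooth strongly convex costs and all symmetric mixing matrices with a positive spectral gap.
- For contractive compressors our bound is at most $O(\kappa+\kappa^{7/8}/(\delta s^{5/4}))$, which improves $O(\kappa/(\delta s^3))$ in both $\kappa$ and $s$.
- We prove lower bounds that match in $\kappa$ and $\delta$, for every choice of the two step-sizes. Under strong compression, rescaling an unbiased compressor gains a factor of order exactly $\kappa^{1/8}$.

Sections II and III state the assumptions and the algorithm. Section IV gives the upper bounds, Section V the lower bounds, and Section VI concludes. The proofs are in the Appendix.

### A. Notation

Local vectors are stacked as the rows of $n\times p$ matrices, and $\nabla F(X)$ stacks the local gradients. The minimizer of (1) is the row vector $x^*$. We use the Frobenius norm and inner product, and write $\|a\|_A^2=\langle a,Aa\rangle$ and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The pseudoinverse of $A$ is $A^\dagger$. For a sequence, $\Delta a^k=a^{k+1}-a^k$, and the index $k$ is often omitted. The symbol $\lesssim$ hides an absolute constant.

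## II. Problem Formulation

### A. Preliminaries

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and doubly stochastic, and $s:=1-\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2>0$.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Unlike [1], we require a symmetric $W$, a common $\mu$ and a common step-size.

### B. Compression Methods

The first condition is the general class introduced in [1].

**Assumption 3.** There are $C\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $z\in\mathbb R^p$,

$$\mathbb E\|\mathcal C(z)-z\|^2\le C\|z\|^2,\qquad \mathbb E\|\mathcal C(z)/r-z\|^2\le(1-\delta)\|z\|^2 .$$

We call $\mathcal C$ *contractive* when $r=1$ and $C=1-\delta$. Top-$k$ is contractive with $\delta=k/p$.

**Assumption 4.** For all $z$, $\mathbb E\mathcal Q(z)=z$ and $\mathbb E\|\mathcal Q(z)-z\|^2\le\omega\|z\|^2$. We set $\delta=1/(1+\omega)$.

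Such a $\mathcal Q$ satisfies Assumption 3 with $r=1/\delta$, and $\delta\mathcal Q$ is contractive. Random-$k$ has the form $\delta\mathcal Q$ with $\delta=k/p$.

Compressors act row by row and use fresh randomness in each iteration. Calls within one iteration need not be independent.

## III. Compressed Gradient Tracking With and Without Rescaling

C-GT starts from arbitrary $X^0,H_x^0,H_y^0$ and from $Y^0=\nabla F(X^0)$. For $Z\in\{X,Y\}$ it forms

$$Q_z^k=\mathcal C(Z^k-H_z^k),\qquad \widehat Z^k=H_z^k+Q_z^k,\qquad H_z^{k+1}=H_z^k+\alpha_zQ_z^k .$$

With $K=\gamma(I-W)$, it then updates

$$X^{k+1}=X^k-K\widehat X^k-\eta Y^k,\qquad Y^{k+1}=Y^k-K\widehat Y^k+\nabla F(X^{k+1})-\nabla F(X^k).$$

We compare three settings. Each uses $\alpha_x=\alpha_y=1/r$, as in [1, Theorem 1].

- **(R) Rescaled:** $\mathcal C=\delta\mathcal Q$ under Assumption 4, with $\alpha_x=\alpha_y=1$.
- **(U) Unscaled:** $\mathcal C=\mathcal Q$ under Assumption 4, with $\alpha_x=\alpha_y=\delta$.
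- **(G) General:** $\mathcal C$ satisfies Assumption 3.

Put $m=\eta\mu$, $\ell=\eta L$ and $\lambda=\ell+2\gamma$, and introduce the normalized variables

$$x=X-\mathbf 1x^*,\qquad u=\eta Y,\qquad \phi=\eta\big(\nabla F(X)-\nabla F(\mathbf 1x^*)\big),$$

$$h_x=H_x-\mathbf 1x^*,\quad h_u=\eta H_y,\quad d_x=x-h_x,\quad d_u=u-h_u,\quad e=X-\widehat X,\quad g=\eta(Y-\widehat Y).$$

The map $z\mapsto\eta\,\mathcal C(z/\eta)$ satisfies the same assumptions as $\mathcal C$. The iteration becomes

$$\Delta x=-Kx-u+Ke,\qquad \Delta u=-Ku+\Delta\phi+Kg.\tag{2}$$

By induction, $\mathbf 1^\top u=\mathbf 1^\top\phi$. Hence $u=\phi+Kx+Kq$ for a unique $q$ with $\Pi q=q$, and (2) gives

$$\Delta x=-2Kx-\phi-Kq+Ke,\qquad \Delta q=Kx-Ke+\Pi g.\tag{3}$$

For $e=g=0$, this is a version of the known primal-dual form of gradient tracking [2], [4]. We treat it as a damped oscillator driven by the compression errors.

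## IV. Convergence Analysis

We bound the gains between the errors and the motion of the iterates, and close the loop by a small-gain argument, a strategy used for gradient tracking in [2]. According to the setting, let $N$ be

$$N_{\rm R}=\kappa+\frac{\sqrt\kappa}{\delta s},\qquad N_{\rm U}=N_{\rm R}+\frac{\kappa^{5/8}}{\delta s^{3/4}},\qquad N_{\rm G}=\kappa+\frac{\sqrt{1+C}}{\delta}\Big(\frac{\kappa^{7/8}}{s^{3/4}}+\frac{\kappa^{5/8}}{s^{5/4}}\Big).$$

Throughout this section,

$$\eta=\frac{c_1}{\mu N},\qquad \gamma=\frac{\eta\sqrt{\mu L}}{s},\qquad \rho=c_2m,\tag{4}$$

where $c_1,c_2\in(0,1)$ are sufficiently small absolute constants. Since $N\ge N_{\rm R}$, we have $\ell\le c_1$, $\theta:=\gamma/\delta\le c_1$, and $\rho\le m\le\gamma$.

Let $\Theta=K(\ell I+K)^{-1}$ and $B=K\Theta$. The nonzero eigenvalues of $K$ lie in $[\sqrt{m\ell},2\gamma]$, so

$$\tfrac m2\Pi\preceq B\preceq K,\qquad K^2\preceq\lambda B,\qquad \ell\Theta^2\preceq B,\qquad KB^\dagger K\preceq\lambda I.\tag{5}$$

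For a horizon $T$, define

$$\Sigma[A]=\sum_{k=0}^{T-1}(1-\rho)^{-k}\,\mathbb EA^k,\qquad [\![a]\!]^2=\Sigma[\|a\|^2],\qquad [\![a]\!]_A^2=\Sigma[\|a\|_A^2].$$

Let $R_0=\|x^0\|^2+\|u^0\|^2+\|d_x^0\|^2+\|d_u^0\|^2$. For scalars, we write $A\preccurlyeq A'$ if

$$A\le cA'+c\,m^{-c}R_0\quad\text{for all }T,$$

with an absolute constant $c$ independent of $c_1$. Each of $\kappa$, $1/\delta$, $1/s$, $1/\gamma$ and $\sqrt{1+C}$ is at most $1/m$, so the last term covers all initial values below. All the sums are finite. A sufficiently small multiple of $A$ on the right can therefore be absorbed on the left.

The first lemma is the key estimate. It will be applied both to the iterates and to their velocities.

**Lemma 1.** *Suppose that square-integrable sequences satisfy $\Pi b=b$, $\Pi\zeta=\zeta$, $\|a^0\|^2+\|b^0\|^2\preccurlyeq0$, and*

$$\Delta a=-2Ka-\psi-Kb+K\xi+n_a,\qquad \Delta b=Ka+\zeta+n_b,\tag{6}$$

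$$\chi:=\langle\psi,a+\nu\rangle\ge\max\{\|\psi\|^2/\ell,\ m\|a+\nu\|^2\}.\tag{7}$$

*Suppose also that either $n_a=n_b=0$, or the other sequences are adapted and $n_a^k,n_b^k$ have zero mean given the history before the compression at iteration $k$. Then*

$$[\![a]\!]_K^2+[\![b]\!]_B^2+\Sigma[\chi]+m[\![a]\!]^2+(1-\rho)^{1-T}\mathbb E\|b^T\|^2\preccurlyeq J,$$

*where $J=\gamma[\![\xi]\!]^2+[\![\zeta]\!]_{B^\dagger}^2+\ell[\![\nu]\!]^2+[\![n_a]\!]^2+[\![n_b]\!]^2$.*

*Proof.* See Appendix B.

By cocoercivity and strong convexity, (7) holds whenever $(\psi,a+\nu)$ equals $(\phi,x)$ or $(\Delta\phi,\Delta x)$.

Lemma 1 alone bounds the drift of $x$ by $\lambda J$. The next lemma replaces $\lambda$ by $\gamma$, which is much smaller when $\kappa$ is large.

**Lemma 2.** *In Lemma 1, let $a=x$, $\psi=\phi$ and $\nu=0$, and put $v=-2Kx-\phi-Kb$. Then*

$$[\![Kx]\!]^2\preccurlyeq\gamma J,\qquad [\![v]\!]^2\preccurlyeq\gamma J+\ell[\![n_a]\!]^2 .$$

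*Proof.* See Appendix C.

In setting (U) we also need to know that the noise $n_a$ does not accumulate coherently in $d_x$.

**Lemma 3.** *In setting (U), (3) has the form (6) with $(a,b,\psi)=(x,q,\phi)$, $\xi=\zeta=\nu=0$, $n_a=Ke$ and $n_b=\Pi g-Ke$. With the corresponding $J$,*

$$[\![d_x]\!]^2\preccurlyeq\frac{\gamma}{\delta^2}J+\frac1\delta[\![n_a]\!]^2 .$$

*Proof.* See Appendix D.

### A. Main Results

**Theorem 1.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Under Assumptions 1 and 2, in each of the settings (R), (U) and (G), C-GT with the step-sizes (4) satisfies*

$$\mathbb E\|X^k-\mathbf 1x^*\|^2\le c_3N^{c_3}\Big(1-\frac{c_1c_2}{N}\Big)^kR_0\qquad\text{for all }k\ge0.$$

*In particular, $O(N\log(N/\varepsilon))$ iterations give an error of at most $\varepsilon R_0$.*

*Proof.* See Appendix E.

**Remark 1.** Fix the network, and count per digit of accuracy. Uncompressed gradient tracking needs order $\kappa$ iterations, hence order $p\kappa$ entries per link. C-GT keeps the $O(\kappa)$ iteration count while sending

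- $O(p\kappa^{7/8})$ entries with Top-$k$, for $k\asymp p\kappa^{-1/8}\ge1$;
- $O(p\sqrt\kappa)$ entries with Random-$k$, for $k\asymp p\kappa^{-1/2}\ge1$.

In both cases $\eta$ is of order $1/L$. Only the consensus step-size shrinks with the compression.

## V. Worst-Case Examples

Let $n=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$, so that $s=1$. Fix $\mu$, $L$ and $\delta$. We say that parameters $\eta>0$ and $\gamma,\alpha_x,\alpha_y\in(0,1]$ *achieve rate* $\rho\in(0,1)$ on a compressor class if

$$\mathbb E\|X^k-\mathbf 1x^*\|^2=O\big((1-\rho)^{2k}\big)$$

for every dimension, all quadratic costs satisfying Assumption 2, every compressor in the class and all initial values. The implied constant may depend on the instance.

**Theorem 2.** *Let $\delta\le1/2$, and suppose that some parameters achieve rate $\rho$.*

1. *For the class $\{\delta\mathcal Q\}$ of Assumption 4 with $\alpha_x=\alpha_y=1$, we have $1/\rho\gtrsim\kappa+\kappa^{1/2}/\delta$.*
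2. *For the class $\{\mathcal Q\}$ of Assumption 4 with any $\alpha_x,\alpha_y$, we have $1/\rho\gtrsim\kappa+\kappa^{5/8}/\delta$.*
3. *For deterministic contractive compressors with $\alpha_x=\alpha_y=1$, we have $1/\rho\gtrsim\kappa+\kappa^{7/8}/\delta$.*

*By Theorem 1, each bound is attained up to an absolute constant.*

*Proof.* See Appendix F.

**Remark 2.** The extra exponents come from a loop through both compressors. An error in $\widehat X$ moves the iterate in a direction of high curvature. This changes the tracker, whose compression error then moves the iterate in a direction of low curvature. Unscaled decoding feeds the loop with white noise, whereas rescaled decoding averages the noise first. A contractive compressor can also concentrate its error at the two most harmful frequencies.

**Remark 3.** The experiment in [1] where rescaling hurts uses a biased, non-contractive compressor with $\alpha_x=\alpha_y=1$ on one data set. Theorem 2 does not contradict that observation. It shows that for unbiased compressors the worst-case comparison goes the other way, however the unscaled method is tuned.

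## VI. Conclusions

With symmetric mixing, C-GT turns compression into a polynomial saving in communication. The exact exponent of $\kappa$ is $1/2$, $5/8$ or $7/8$, according to the compressor class and the decoder. We have not shown that the powers of $s$ or the factor $\sqrt{1+C}$ are sharp. It also remains open whether Top-$k$ itself attains the exponent $7/8$, and whether $\alpha_x,\alpha_y<1$ can lower it.

## Appendix

### A. Supplementary Lemmas

One-step inequalities are summed by means of the identity

$$\Sigma[\Delta V+\rho V]=(1-\rho)^{1-T}\mathbb EV^T-(1-\rho)V^0.\tag{8}$$

In particular, since $\rho\le\delta/4$, for nonnegative $V$ and $A$ with $V^0\preccurlyeq0$,

$$\mathbb EV^{k+1}\le(1-\delta/2)\,\mathbb EV^k+\mathbb EA^k\ \text{ for all }k\quad\Longrightarrow\quad \delta\,\Sigma[V]\preccurlyeq\Sigma[A].\tag{9}$$

**Lemma 4.** *(a) In all three settings, $[\![d_x]\!]^2\preccurlyeq\delta^{-2}[\![\Delta x]\!]^2$ and $[\![d_u]\!]^2\preccurlyeq\delta^{-2}[\![\Delta u]\!]^2$.*

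*(b) In (R) and (U), $[\![h_u]\!]^2+[\![d_u]\!]^2\preccurlyeq[\![u]\!]^2$.*

*Proof.* Part (a) is the standard recursion of [1], [18]. We have $d_x^{k+1}=d_x-\alpha_x\mathcal C(d_x)+\Delta x$, and $\alpha_x\mathcal C$ is contractive. Young's inequality gives

$$\mathbb E\|d_x^{k+1}\|^2\le(1-\delta/2)\,\mathbb E\|d_x\|^2+(3/\delta)\,\mathbb E\|\Delta x\|^2 .$$

Now apply (9). The same argument works for $d_u$.

For (b), the conditional mean of $h_u^{k+1}$ is $(1-\delta)h_u+\delta u$. Its conditional variance is at most $\delta^2\omega\|d_u\|^2=\delta(1-\delta)\|u-h_u\|^2$. Therefore

$$\mathbb E\|h_u^{k+1}\|^2\le(1-\delta)\,\mathbb E\|h_u\|^2+\delta\,\mathbb E\|u\|^2.$$

Apply (9) and use $d_u=u-h_u$. ∎

### B. Proof of Lemma 1

Let

$$V(a,b)=\tfrac12\|a\|^2+\tfrac12\|b\|^2+\tfrac15\langle a,\Theta b\rangle,\qquad \mathcal D=\|a\|_K^2+\|b\|_B^2+\chi .$$

The function $V$ lies between $\frac25$ and $\frac35$ times $\|a\|^2+\|b\|^2$, and

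$$\Delta V=\langle a+\tfrac15\Theta b,\Delta a\rangle+\langle b+\tfrac15\Theta a,\Delta b\rangle+V(\Delta a,\Delta b).$$

The noises contribute zero expectation to the two inner products. By (6), the remaining part of these products equals

$$-2\|a\|_K^2-\chi+\langle\psi,\nu\rangle+\tfrac15\big(\|a\|_B^2-\|b\|_B^2-2\langle a,Bb\rangle-\langle\Theta b,\psi\rangle\big)+\mathcal E,\tag{10}$$

where $\mathcal E=\langle a+\frac15\Theta b,K\xi\rangle+\langle b+\frac15\Theta a,\zeta\rangle$. From (5) and (7),

$$\langle\psi,\nu\rangle\le\tfrac14\chi+\ell\|\nu\|^2,\qquad 2|\langle a,Bb\rangle|\le\tfrac14\|b\|_B^2+4\|a\|_K^2,\qquad |\langle\Theta b,\psi\rangle|\le\tfrac14\|b\|_B^2+\chi .$$

Hence (10) is at most $-\mathcal D/10+\ell\|\nu\|^2+\mathcal E$. Again by (5) and (7),

$$|\mathcal E|\lesssim\sqrt{\mathcal D}\,\big(\sqrt\gamma\|\xi\|+\|\zeta\|_{B^\dagger}\big),$$

$$V(\Delta a,\Delta b)\lesssim\lambda\big(\mathcal D+\gamma\|\xi\|^2+\|\zeta\|_{B^\dagger}^2\big)+\|n_a\|^2+\|n_b\|^2 .$$

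Since $\lambda\le3c_1$ is small, we obtain $\Sigma[\Delta V]+\Sigma[\mathcal D]/20\lesssim J$.

Finally, $m\|a\|^2\le2\chi+2\ell\|\nu\|^2$ and $m\|b\|^2\le2\|b\|_B^2$. For small $c_2$, this gives $\rho V\le\mathcal D/40+\ell\|\nu\|^2$. Identity (8) completes the proof. ∎

### C. Proof of Lemma 2

Let

$$\Phi(y)=\eta\sum_i\big[f_i(x^*+y_i)-f_i(x^*)-\langle\nabla f_i(x^*),y_i\rangle\big].$$

This function is convex, nonnegative and $\ell$-smooth, with $\nabla\Phi(x)=\phi$ and $\Phi(x)\le\chi$. Define

$$\Lambda(y,b)=\Phi(y)+\|y\|_K^2+\langle Ky,b\rangle,\qquad \Psi(y)=\Phi(y)+2\|y\|_K^2 .$$

Then $v=-\nabla_y\Lambda(x,b)$, and

$$-\gamma\|b\|^2\le\Lambda(y,b)\le\Psi(y)+\gamma\|b\|^2.$$

Combine these bounds with (8), Lemma 1, and the inequalities $\rho\le\gamma$ and $\rho\|b\|^2\le2\|b\|_B^2$. For any sequence $y$ with $\|y^0\|^2\preccurlyeq0$, we get

$$\Sigma[\Psi(y)]\preccurlyeq J\quad\Longrightarrow\quad-\Sigma[\Delta\Lambda(y,b)]\preccurlyeq\gamma J.\tag{11}$$

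By Lemma 1, this applies to $y=x$. Lemma 1 and (5) also give

$$[\![Kx]\!]^2+[\![K\xi]\!]^2+[\![\zeta]\!]^2\preccurlyeq\gamma J.\tag{12}$$

By smoothness,

$$\Delta\Lambda(x,b)\le-\langle v,\Delta x\rangle+\langle Kx,\Delta b\rangle+2\lambda\|\Delta x\|^2+\gamma\|\Delta b\|^2 .$$

Substitute $\Delta x=v+K\xi+n_a$ and $\Delta b=Kx+\zeta+n_b$. For small $\lambda$,

$$\mathbb E\big[\Delta\Lambda(x,b)+\tfrac12\|v\|^2\big]\lesssim\mathbb E\big[\|Kx\|^2+\|K\xi\|^2+\|\zeta\|^2+\lambda\|n_a\|^2+\gamma\|n_b\|^2\big].$$

Sum this inequality, and use (11), (12) and $\lambda=\ell+2\gamma$. ∎

### D. Proof of Lemma 3

In (U), the errors $e$ and $g$ have conditional mean zero, which proves the first assertion. For the bound, we compare $x$ with an exponential average of its past, as in the multiplier method of Zames and Falb [19]. Put

$$\tilde x^0=h_x^0,\qquad \tilde x^{k+1}=(1-\delta)\tilde x^k+\delta x^k,\qquad \tilde d=x-\tilde x,\qquad w=h_x-\tilde x .$$

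Then $w^{k+1}=(1-\delta)w-\delta e$ and $d_x=\tilde d-w$. Consequently,

$$\mathbb E\|w^{k+1}\|^2\le(1-\delta)^2\mathbb E\|w\|^2+\delta(1-\delta)\,\mathbb E\big[\tfrac32\|w\|^2+3\|\tilde d\|^2\big]\le(1-\tfrac\delta2)\,\mathbb E\|w\|^2+3\delta\,\mathbb E\|\tilde d\|^2 .$$

By (9), $[\![d_x]\!]^2\preccurlyeq[\![\tilde d]\!]^2$.

Next, $\tilde d^{k+1}=(1-\delta)\tilde d+v+n_a$, so

$$\mathbb E\|\tilde d^{k+1}\|^2=\mathbb E\big[(1-\delta)^2\|\tilde d\|^2+2(1-\delta)\langle\tilde d,v\rangle+\|v\|^2+\|n_a\|^2\big].\tag{13}$$

Using the convexity of $\Lambda(\cdot,q^k)$ twice,

$$\begin{aligned}\delta\langle\tilde d,v\rangle&\le\delta\big[\Lambda(\tilde x^k,q^k)-\Lambda(x^k,q^k)\big]\le\Lambda(\tilde x^k,q^k)-\Lambda(\tilde x^{k+1},q^k)\\&=-\Delta\Lambda(\tilde x,q)+\langle K\tilde x^{k+1},\Delta q\rangle.\end{aligned}$$

The point $\tilde x^{k+1}$ is known before the compression at iteration $k$. The last term therefore has expectation

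$$\mathbb E\langle K\tilde x^{k+1},Kx^k\rangle\lesssim\mathbb E\big[\|K\tilde x^k\|^2+\|Kx^k\|^2\big].$$

Convexity and (9) give $\Sigma[\Psi(\tilde x)]\preccurlyeq\Sigma[\Psi(x)]\preccurlyeq J$ and $[\![K\tilde x]\!]^2\preccurlyeq[\![Kx]\!]^2\preccurlyeq\gamma J$. By (11), it follows that $\delta\,\Sigma[\langle\tilde d,v\rangle]\preccurlyeq\gamma J$.

Summing (13) with (8) and applying Lemma 2 yields $\delta[\![\tilde d]\!]^2\preccurlyeq\gamma J/\delta+[\![n_a]\!]^2$. ∎

### E. Proof of Theorem 1

In each setting we apply Lemma 1 with $a=x$ and prove that $J\preccurlyeq0$. Then $m[\![x]\!]^2\preccurlyeq0$, and taking $T=k+1$ proves the theorem. Write $D=[\![d_x]\!]^2$ and $U=[\![u]\!]^2$.

*1) Setting (R).* Let $M_x=\mathcal Q(d_x)-d_x$, and define $M_u$ in the same way from the normalized compressor. Since $\omega\delta=1-\delta$,

$$e=(1-\delta)d_x-\delta M_x=\omega\Delta h_x-M_x,\qquad g=\omega\Delta h_u-M_u .$$

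Thus each error is an exact difference plus a martingale difference, and the exact differences can be moved into the state. With $b=q+\omega Kh_x-\omega\Pi h_u$, system (3) takes the form (6) with $\psi=\phi$, $\zeta=\nu=0$ and

$$\xi=\omega K(x-d_x)-\omega h_u+(1-\delta)d_x,\qquad n_a=-\delta KM_x,\qquad n_b=KM_x-\Pi M_u .$$

Use $\omega\le1/\delta$, $[\![Kx]\!]^2\preccurlyeq\gamma J$ and Lemma 4(b) to obtain

$$\gamma[\![\xi]\!]^2\preccurlyeq\theta^2J+\gamma D+\theta U/\delta,\qquad [\![n_a]\!]^2\lesssim\gamma^2D,\qquad [\![n_b]\!]^2\preccurlyeq\theta\gamma D+U/\delta .$$

Hence $J\preccurlyeq\gamma D+U/\delta$.

Now $\Delta x=v+K\xi+n_a$, $u=-\Delta x-Kx+Ke$, and $[\![e]\!]^2\le D$. Lemma 2 gives

$$[\![\Delta x]\!]^2+U\preccurlyeq\gamma J+\gamma^2D\preccurlyeq\gamma^2D+\theta U .$$

Absorb $\theta U$. Lemma 4(a) then gives $D\preccurlyeq\theta^2D$. Therefore $D$, $U$ and $J$ are all $\preccurlyeq0$.

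*2) Setting (U).* Use the representation in Lemma 3, and put $A=\gamma^2D/\delta$. Then $[\![n_a]\!]^2\lesssim A$, and Lemma 4(b) gives $J\preccurlyeq A+U/\delta$.

Since $u=-v-Kx$, Lemma 2 gives $U\preccurlyeq\gamma J+\ell A$. After absorbing $\theta J$, we have $J\preccurlyeq(1+\ell/\delta)A$. Lemma 3 now yields

$$D\preccurlyeq\Big(\theta^2+\theta^3+\frac{\gamma^3\ell}{\delta^4}\Big)D,\qquad\text{where}\qquad \frac{\gamma^3\ell}{\delta^4}=\Big(\frac{m\kappa^{5/8}}{\delta s^{3/4}}\Big)^4\le c_1^4 .$$

Hence $D\preccurlyeq0$ and $J\preccurlyeq0$.

*3) Setting (G).* Put $E=[\![e]\!]^2$, $G=[\![g]\!]^2$ and $\tau=\sqrt{1+C}/\delta$. Assumption 3 and Lemma 4(a) give

$$E\preccurlyeq\tau^2[\![\Delta x]\!]^2,\qquad G\preccurlyeq\tau^2[\![\Delta u]\!]^2.$$

System (3) has the form (6) with $b=q$, $\xi=e$, $\zeta=\Pi g-Ke$, $\nu=0$ and no noise. By (5), $J\lesssim\lambda E+G/m$. Since $\Delta x=v+Ke$, Lemma 2 gives

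$$E\preccurlyeq\tau^2\gamma\lambda\,E+\frac{\tau^2\gamma}{m}\,G.\tag{14}$$

Here $v=-Kx-u$, and (2) implies

$$\Delta v=-2Kv-\Delta\phi-K(Kx)-K(Ke+g),\qquad \Delta(Kx)=Kv+K^2e .$$

This is again (6) without noise, now with

$$(a,b,\psi)=(v,Kx,\Delta\phi),\qquad \xi=-Ke-g,\qquad \zeta=K^2e,\qquad \nu=Ke.$$

The corresponding right-hand side in Lemma 1 is $J'\lesssim\lambda\gamma^2E+\gamma G$. Since $\Delta u=Ka+Kb+\psi+Kg$, Lemma 1, (5) and (7) give $[\![\Delta u]\!]^2\preccurlyeq\lambda J'+\gamma^2G$. Therefore

$$G\preccurlyeq\tau^2\gamma^2\lambda^2\,E+\tau^2\gamma\lambda\,G.\tag{15}$$

The product of the two cross coefficients in (14) and (15) is

$$\frac{\tau^4\gamma^3\lambda^2}{m}=(\tau m)^4\,\frac{\kappa^{3/2}}{s^3}\Big(\kappa+\frac{2\sqrt\kappa}{s}\Big)^2\le8c_1^4 .$$

Because $\gamma\ge m$, this also bounds $(\tau^2\gamma\lambda)^2$. Absorb the diagonal terms and substitute (15) into (14). We conclude that $E$, $G$ and $J$ are all $\preccurlyeq0$. ∎

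### F. Proof of Theorem 2

The step-sizes are now arbitrary, and $K=\gamma\Pi$. Take $f_i(z)=\frac12z^\top A_iz+b_i^\top z$ with $b_1+b_2=0$, so that $x^*=0$. By choosing $b_1$, we can realize any initial pair $(x^0,u^0)$ with $\mathbf 1^\top u^0=\mathbf 1^\top\phi^0$.

Consider a decoupled coordinate in which both $\eta A_i$ equal $t\in[m,\ell]$. The average of $x$ over the two agents is multiplied by $1-t$ in each step. Hence $\rho\le m$ and $\ell<2$, which gives $1/\rho>\kappa/2$ in all three parts.

Let $\sigma$ be the symbol of $\Delta$, so that a mode has the form $(1+\sigma)^k$. By (2), the half-differences between the two agents satisfy

$$x=\gamma\,\frac{(\sigma+\gamma)e-g}{P_t(\sigma)},\qquad u=\gamma\,\frac{t\sigma e+(\sigma+\gamma)g}{P_t(\sigma)},\qquad P_t(\sigma)=(\sigma+\gamma)^2+t\sigma.\tag{16}$$

In parts 2 and 3 the identity compressor is admissible, and it gives $e=g=0$. Every root of $P_t$ must therefore satisfy $|1+\sigma|\le1-\rho$, and so $|\sigma|\ge\rho$. Summing the reciprocals of the roots of $P_\ell$ gives $\ell/\gamma^2\le2/\rho$. Thus

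$$m\ge\rho,\qquad \ell\ge\rho\kappa,\qquad \gamma^2\ge\rho\ell/4\ge\rho^2\kappa/4.\tag{17}$$

*1) Rescaled compressors.* Take $\mathcal Q$ to be the identity. The decoded value of a mode is then $\delta(1+\sigma)/(\sigma+\delta)$ times its true value. The characteristic polynomial becomes

$$\big(\sigma^2+\delta(1+\gamma)\sigma+\gamma\delta\big)^2+t\sigma(\sigma+\delta)^2=\sigma^4+a_3\sigma^3+a_2\sigma^2+a_1\sigma+a_0,$$

where

$$a_0=\gamma^2\delta^2,\qquad t\delta^2\le a_1\lesssim\delta^2(\gamma+t),\qquad a_2\lesssim\delta(\gamma+t+\delta),\qquad a_3\ge t+\delta.$$

The value $-\delta$ is not a root, so every root gives a trajectory with $x\ne0$ and must satisfy $|1+\sigma|\le1-\rho$. Hence $a_1/a_0\le4/\rho$, and (17) holds here too.

All roots have negative real part, so the Routh–Hurwitz criterion gives $a_0a_3<a_1a_2$. That is,

$$\gamma^2(t+\delta)\lesssim\delta(\gamma+t)(\gamma+t+\delta)\qquad\text{for all }t\in[m,\ell].$$

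- If $\gamma>\ell$, take $t=\ell$. Then $\gamma\ell\lesssim\delta(\gamma+\delta)$, which together with $\ell<\gamma$ implies $\ell\lesssim\delta$.
- If $\gamma\le\ell$, take $t=\max\{\gamma,m\}$. Then $\gamma^2\lesssim\delta t$, so $\gamma\lesssim\delta$ or $\gamma^2\lesssim\delta m$.

By (17), each of these alternatives implies $\rho\lesssim\delta/\sqrt\kappa$.

*2) Unscaled compressors.* Take $p=2$, $\eta A_i=\operatorname{diag}(m,\ell)$ and

$$\mathcal Q(z)=z+\sqrt{\omega/2}\,\|z\|\,\varsigma,$$

where $\varsigma$ is uniform on $\{\pm1\}^2$ and independent across calls. Note that $\omega\ge1/(2\delta)$. Start with $d_x^0,d_u^0\neq0$, and put

$$D_x=\sum_k\mathbb E\|d_x^k\|^2,\qquad D_u=\sum_k\mathbb E\|d_u^k\|^2.$$

The state is a deterministic sequence plus a linear filter of $(e,g)$. The filter does not mix coordinates, nor averages with half-differences. In each coordinate, both the average and the half-difference of $e^k$ have variance $\frac\omega8\mathbb E\|d_x^k\|^2$, and likewise for $g^k$ and $d_u^k$. Errors at different times are uncorrelated, and $e$ is uncorrelated with $g$. Their contributions to second moments therefore add.

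Since $x^{k+1}$ contains $Ke^k$ and $x^{k+2}$ contains $-Kg^k$, the assumed convergence forces $0<D_x,D_u<\infty$.

The reference updates give

$$(\sigma+\alpha_x)d_x=\sigma x+\alpha_xe,\qquad(\sigma+\alpha_y)d_u=\sigma u+\alpha_yg .$$

Let $\|\cdot\|_{\mathcal H_2}^2$ denote the sum of squares of an impulse response. The average of $e$ enters $d_x$ through $\alpha_x/(\sigma+\alpha_x)$, whose squared norm is at least $\alpha_x/2$. Thus $D_x\gtrsim\omega\alpha_xD_x$, so $\alpha_x\lesssim\delta$. Similarly, $\alpha_y\lesssim\delta$.

By (16), the half-difference of $g$ enters $d_x$ in the first coordinate through $G_1$, and that of $e$ enters $d_u$ in the second coordinate through $G_2$, where

$$G_1=\frac{-\gamma\sigma}{(\sigma+\alpha_x)P_m(\sigma)},\qquad G_2=\frac{\gamma\ell\sigma^2}{(\sigma+\alpha_y)P_\ell(\sigma)} .$$

Hence $D_x\gtrsim\omega\|G_1\|_{\mathcal H_2}^2D_u$ and $D_u\gtrsim\omega\|G_2\|_{\mathcal H_2}^2D_x$. It follows that

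$$\|G_1\|_{\mathcal H_2}^2\|G_2\|_{\mathcal H_2}^2\lesssim\delta^2.$$

If $\ell<\delta$, then $\rho\le\delta/\kappa$ and we are done. Otherwise put $w_1=\gamma+m$ and $w_2=\gamma+\ell$, both at most $3$. On the circle $|1+\sigma|=1$, the set where $w_j/4\le|\sigma|\le w_j/2$ has length at least $w_j/4$. Restricting Parseval's integral to this set gives

$$\|G_1\|_{\mathcal H_2}^2\gtrsim\frac{\gamma^2}{w_1(w_1+\delta)^2},\qquad\|G_2\|_{\mathcal H_2}^2\gtrsim\frac{\gamma^2\ell^2}{w_2}.$$

Therefore

$$\gamma^4\ell^2\lesssim\delta^2w_1w_2(w_1+\delta)^2.\tag{18}$$

Let $r_1=\gamma/(\rho\sqrt\kappa)$, $r_2=m/\rho$ and $\bar r=\max\{r_1,r_2\}$. By (17), $1\le r_2\le4r_1^2$, so $\bar r^4\le16r_1^4r_2^2$. Also,

$$\gamma^4\ell^2=r_1^4r_2^2\rho^6\kappa^4,\qquad w_1\le2\bar r\rho\sqrt\kappa,\qquad w_2\le2\bar r\rho\kappa.$$

Substituting into (18) gives $\rho^4\kappa^{5/2}\lesssim\delta^2(\rho^2\kappa+\delta^2)$. Hence $\rho\lesssim\delta\kappa^{-5/8}$.

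*3) Contractive compressors.* We build a non-convergent trajectory in which the compressor moves error between two frequencies. The idea parallels the necessity arguments for time-varying perturbations in robust control [20].

*Realizing a trajectory.* Split the coordinates into blocks, identifying $\mathbb C$ with $\mathbb R^2$ where needed. In each block take a solution $(1+\sigma)^k(x,u,e,g)$ of (2) with $|1+\sigma|=1$ and $\mathbf 1^\top u=\mathbf 1^\top\phi$. The entries of agent 2 will equal those of agent 1 up to sign.

For $\alpha_x=1$ we have $d_x^{k+1}=e^k+\Delta x^k$. Choosing $H_x^0$ accordingly, we get $d_x^k=(1+\sigma)^{k-1}(e+\sigma x)$ in each block, and similarly for $d_u$. Define

$$S(e,w)=(1-\delta)|e+w|^2-|e|^2 .$$

Let $S_x$ and $S_u$ be the sums of $S(e,\sigma x)$ and $S(g,\sigma u)$ over the coordinates of one agent. We claim that if $S_x,S_u>0$, and if $d_x,d_u\ne0$ in every block, then a single deterministic contractive compressor produces the trajectory.

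To see this, append one coordinate of curvature $t=m$ with constant errors. It has the stationary solution $u=\Pi g$, $x=\Pi e-\Pi g/\gamma$, with $d_x=e$ and $d_u=g$. Choose its four values $e_1,e_2,g_1/\eta,g_2/\eta$ distinct, and so small that $S_x$ and $S_u$ remain positive for both agents.

Each compressor input along the trajectory now identifies the agent, the variable and the phase of every block. It therefore determines the prescribed error. Define $\mathcal C$ on these inputs as the input minus the error, and as the identity elsewhere. Positivity of $S_x$ and $S_u$ says that $\mathcal C$ is contractive, which proves the claim.

Since $\delta\le1/2$, we have

$$S(e,w)\ge-\delta|e|^2+\operatorname{Re}(\bar ew)+\tfrac12|w|^2\qquad\text{if }\operatorname{Re}(\bar ew)\ge0,$$

and $S(e,w)\ge-\delta|e|^2-2|e||w|$ in general.

*The fast block.* Take one real coordinate with $t=\ell$, opposite signs at the two agents, and $\sigma=-2$. Stability of $P_\ell$ gives $0<P_\ell(-2)\le(2-\gamma)^2$. Choose $e=e_0>0$ and $g=\gamma\ell e_0/(2\delta)$. By (16), $\sigma x\ge\gamma e_0$ and $\sigma u\ge\gamma\ell e_0$. This block therefore contributes

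$$S_x^{\rm fast}>(\gamma-\delta)e_0^2,\qquad S_u^{\rm fast}>\frac{\gamma^2\ell^2e_0^2}{4\delta}.\tag{19}$$

If $\gamma\ge\delta$, it already gives a non-convergent run. Hence $\gamma<\delta$.

*The slow block.* Let $\Gamma=\min\{\ell,\gamma^2/m\}$. By (17), $\Gamma\ge\rho\kappa/4$. If $\Gamma<4\gamma$, then $\rho\le16\delta/\kappa$ and we are done. Otherwise put $j=\sqrt{\gamma(\Gamma-2\gamma)}$, so that $j^2\ge\gamma\Gamma/2$. On $\mathbb C^2$, take

$$\eta A_{1,2}=\begin{pmatrix}\gamma&\pm j\\ \pm j&\Gamma-\gamma\end{pmatrix}.$$

The trace is $\Gamma$ and the determinant is $\gamma^2$, so the eigenvalues lie in $[\gamma^2/\Gamma,\Gamma]\subseteq[m,\ell]$.

Choose $\sigma$ with $|1+\sigma|=1$ and $|\sigma|^2=\gamma^3/(\Gamma-\gamma)\le\gamma^2$. Give agent 1 the amplitudes

$$x=\big(j,\,-(\sigma+\gamma)\big),\qquad u=\big(-\sigma j,\,(\sigma+\gamma)^2\big),\qquad e=\Big(\frac{\sigma j}{2\delta},\,0\Big),\qquad g=(0,g_0),$$

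and give agent 2 the same amplitudes with the second coordinate negated. Then $\mathbf 1^\top u=\mathbf 1^\top\phi$, and (2) holds provided that

$$\gamma g_0=(\sigma+\gamma)^3+(\Gamma-\gamma)\sigma^2+\gamma^2\sigma=\sigma\big(\sigma^2+3\gamma\sigma+4\gamma^2-\gamma^3\big).$$

The second equality uses $\sigma^2=-|\sigma|^2(1+\sigma)$. It follows that $|g_0|\le8\gamma|\sigma|$, and also $|\sigma(\sigma+\gamma)^2|\le4\gamma^2|\sigma|$. Since $\gamma<\delta$,

$$S_x^{\rm slow}\ge\frac{j^2|\sigma|^2}{4\delta},\qquad S_u^{\rm slow}\ge-128\,\delta\gamma^2|\sigma|^2.\tag{20}$$

Both $d_x$ and $d_u$ are nonzero in the first coordinate of this block.

*Combining the blocks.* Set $e_0=j|\sigma|/(2\delta)$. By (19) and (20),

$$S_x>0,\qquad S_u>\gamma^2|\sigma|^2\Big(\frac{\ell^2j^2}{16\delta^3}-128\,\delta\Big).$$

Convergence for all contractive compressors therefore requires $\ell^2j^2<2048\,\delta^4$. On the other hand, (17) gives

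$$\ell^2j^2\ge\tfrac12\ell^2\gamma\Gamma\ge\tfrac1{16}\rho^4\kappa^{7/2}.$$

Hence $\rho\lesssim\delta\kappa^{-7/8}$. ∎
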